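# The limits of deterministic PAC-Bayes: gradient flow with one and with two parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Clerico et al. (2022) bound the generalisation error of a randomly initialised gradient flow through the integral of the objective's Laplacian along the trajectory. We determine how far this bound can be improved, over all smooth losses with values in $[0,1]$, when the objective is the empirical loss itself. With one parameter the complexity term is superfluous. At any fixed confidence level, and at all times, the gap on $m$ examples is at most $(\frac12+o(1))\sqrt{\log m/m}$, and the constant is optimal. With two or more parameters and a finite input space, we characterise the PAC-Bayesian posteriors that gradient flow can reproduce, to arbitrary accuracy in law, on purpose-built models. They are those that ignore the order of the sample and make the empirical loss stochastically smaller than the prior does. Each is reproduced with a Laplacian integral converging to its log density ratio. Consequently, the one-sided forms of the bound, with their exact binomial constant, cannot be lowered by any additive amount.

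## 1. Introduction

PAC-Bayesian guarantees compare the output of a randomised algorithm with a prior chosen before seeing the data. In their disintegrated form (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020), the price of a single output is its log density ratio between posterior and prior. Clerico et al. (2022) observed that a random initialisation is enough to bring gradient flow into this framework, and that the price can then be computed by integrating a Laplacian along the training path. Clerico et al. (2025) extended the result to discrete time.

There is reason to suspect that something is lost in this argument. It never uses that the objective is an average over the examples, or that it is related to the loss being certified. A flow that descends its own empirical loss is far more constrained than a general randomised algorithm. Its vector field depends linearly on the empirical measure, its trajectories cannot cross, and it cannot climb. We ask whether these constraints imply a better bound. The answer depends on the number $N$ of parameters.

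For $N=1$ they do. The flow generalises for every bounded smooth loss, uniformly in time, with no complexity term and no need for a random initialisation (Proposition 2). We also find the exact worst-case rate (Proposition 3). This holds although one-parameter families can fit arbitrary datasets (Piantadosi, 2018).

For $N\ge2$, on a finite input space, the only constraint that survives is that the empirical loss must decrease. Every posterior compatible with this requirement is a limit of gradient flows, and the Laplacian integral can be made to converge to its log density ratio, with no overhead (Theorem 4). In particular, a two-parameter flow can memorise its training set, and perform at chance level elsewhere, with a Laplacian integral arbitrarily close to $m\log2$ (Corollary 5). The optimal constant in the bound follows (Corollary 6).

The closest constructions that we know concern learnability. Abbe and Sandon (2020) and Abbe et al. (2021) emulate general learning algorithms by discrete gradient steps on designed networks with many parameters. Yarotsky (2024) shows that gradient flow on a designed two-parameter model can learn a random high-dimensional target with high probability. These works do not control the density of the trained parameters, which is the quantity at stake here. The tightness of PAC-Bayesian inequalities for unrestricted posteriors is discussed by Blanchard and Fleuret (2007) and Foong et al. (2021). Our use of a code for the sample, written and later erased, borrows from reversible computation (Bennett, 1973).

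## 2. Notation and setting

A training set $s$ is a multiset of $m$ independent draws from a law $\mu$ on $\mathcal X$. Labels are given by a fixed function $f^*$, so we write the loss as $\ell(h,x)$. A *model* is a loss $\ell:\mathbb R^N\times\mathcal X\to(0,1)$ that is smooth in $h$, with bounded derivatives. Every model arises from binary classification with the rescaled linear loss $(1-f^*(x)F_h(x))/2$, for a suitable score $F_h$.

For $u:\mathcal X\to\mathbb R$, let
$$\mathcal L_s(u)=\frac1m\sum_{x\in s}u(x),\qquad \mathcal L_{\mathcal X}(u)=\int u\,d\mu .$$
We write $\mathcal L_s(h)$ and $\mathcal L_{\mathcal X}(h)$ when $u$ is the *loss vector* $\ell(h,\cdot)$.

The initialisation $h_0$ is independent of $s$ and has a continuous positive density $\rho_0$, for instance a Gaussian one. Training follows $\partial_th_t=-\nabla\mathcal L_s(h_t)$ up to a fixed horizon $T>0$. The complexity term is
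$$K_T=\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal L_s(h_t)\,dt .$$
By Liouville's formula, the integral is minus the log Jacobian determinant of $h_0\mapsto h_T$.

**Proposition 1 (Clerico et al., 2022)** *Let $\Psi$ be measurable, $\delta\in(0,1)$, and $\xi=\mathbb E\,e^{\Psi(\mathcal L_s(h_0),\mathcal L_{\mathcal X}(h_0))}$. With probability at least $1-\delta$,*
$$\Psi(\mathcal L_s(h_T),\mathcal L_{\mathcal X}(h_T))\le K_T+\log\frac\xi\delta. \tag{1}$$

Let $\mathrm{kl}_+(u\|v)$ be the binary relative entropy if $u\le v$, and $0$ otherwise. For $m\ge8$, two instances of (1) give
$$\mathcal L_{\mathcal X}(h_T)-\mathcal L_s(h_T)\le\sqrt{\frac{K_T+\log(2\sqrt m/\delta)}{2m}}, \tag{2}$$
$$m\,\mathrm{kl}_+(\mathcal L_s(h_T)\|\mathcal L_{\mathcal X}(h_T))\le K_T+\log\frac{2\sqrt m}\delta. \tag{3}$$

## 3. Gradient flow with one parameter

When $N=1$, the Laplacian integral equals $\log|\mathcal L_s'(h_0)/\mathcal L_s'(h_T)|$, which diverges as the flow converges. We show that it can be dropped. Call $h$ *reachable* if $\mathcal L_s$ is non-increasing along the segment from $h_0$ to $h$. Every point of the trajectory is reachable.

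**Proposition 2** *Let $\ell:\mathbb R\times\mathcal X\to[0,1]$ be measurable in $x$ and continuous in $h$, and fix $h_0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all reachable $h$:*
$$|\mathcal L_{\mathcal X}(h)-\mathcal L_s(h)|\le\frac12\sqrt{\frac{\log m}m}+5\sqrt{\frac{\log(4/\delta)}m}; \tag{4}$$
$$\Big|\sqrt{\mathcal L_{\mathcal X}(h)}-\sqrt{\mathcal L_s(h)}\Big|\le C\sqrt{\frac{\log(2m/\delta)}m}. \tag{5}$$
*Here $C$ is a universal constant.*

The proof applies the bracketing argument of the Glivenko–Cantelli theorem to the rare samples that travel farthest. Concentration then transfers the conclusion to typical samples.

**Proof** We prove (4), and defer (5) to Appendix A. Take $h_0=0$ and $\delta'=\delta/4$. By symmetry, it suffices to treat $h\ge0$ with failure probability $2\delta'$.

Let $E_r$ be the event that $\mathcal L_s$ is non-increasing on $[0,r]$. These events decrease with $r$, so $I=\{r\ge0:\mathbb P(E_r)\ge\delta'\}$ is a deterministic interval containing $0$. By monotone limits, $E=\bigcap_{r\in I}E_r$ has probability at least $\delta'$, while $\bigcup_{r\notin I}E_r$ has probability at most $\delta'$. Outside the latter event, every reachable $h\ge0$ lies in $I$. It remains to bound $Z=\sup_I|\mathcal L_s-\mathcal L_{\mathcal X}|$.

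If $Y_1,\dots,Y_k$ satisfy $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2/(8m)}$ for all $\lambda>0$, then Jensen's inequality and optimisation in $\lambda$ give
$$\mathbb E\big[\max_iY_i\,\big|\,E\big]\le\sqrt{\frac{\log(k/\delta')}{2m}}. \tag{6}$$
The hypothesis holds for $\pm(\mathcal L_s(h)-\mathcal L_{\mathcal X}(h))$ by Hoeffding's lemma. It holds for $\pm(Z-\mathbb EZ)$ because changing one example changes $Z$ by at most $1/m$ (McDiarmid, 1989). Put $e_0=\sqrt{\log(1/\delta')/(2m)}$.

The function $M(h)=\mathbb E[\mathcal L_s(h)\mid E]$ is continuous and non-increasing on $I$, and $|M-\mathcal L_{\mathcal X}|\le e_0$ by (6). Fix $r\in I$ and $n=\lceil\sqrt m\rceil$. Choose $0=g_0\le\dots\le g_n=r$ with $M(g_j)-M(g_{j+1})\le1/n$. On $E$ both $\mathcal L_s$ and $M$ are non-increasing, so
$$\sup_{[0,r]}|\mathcal L_s-M|\le\max_j|\mathcal L_s(g_j)-M(g_j)|+\frac1n .$$
Replacing $M$ by $\mathcal L_{\mathcal X}$ on both sides costs $2e_0$. We apply (6) with $k=2(n+1)\le6\sqrt m$ and let $[0,r]$ exhaust $I$, obtaining
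$$\mathbb E[Z\mid E]\le\sqrt{\frac{\log(6\sqrt m/\delta')}{2m}}+2e_0+\frac1{\sqrt m}.$$

Next, (6) applied to $\mathbb EZ-Z$ yields $\mathbb EZ\le\mathbb E[Z\mid E]+e_0$. Also, $Z\le\mathbb EZ+e_0$ with probability at least $1-\delta'$. On that event,
$$Z\le\frac12\sqrt{\frac{\log m}m}+\sqrt{\frac{\log(6/\delta')}{2m}}+4e_0+\frac1{\sqrt m}.$$
Since $\log(1/\delta')\ge\log4$, the last three terms sum to at most $5\sqrt{\log(1/\delta')/m}$. ∎

To leading order, (4) is (2) with $K_T$ deleted. Like (3), the bound (5) gives a fast rate when the empirical loss is small. The term $\log\sqrt m$ in (2), on the other hand, is needed in full.

**Proposition 3** *Let $N=1$, and fix $\rho_0$, $T$ and $c<1/2$. There are data laws and models, depending on $m$, for which*
$$\mathbb P\Big(\mathcal L_{\mathcal X}(h_T)-\mathcal L_s(h_T)\ge c\sqrt{\log m/m}\Big)\to1\qquad(m\to\infty).$$

We refer to Appendix B for the proof.

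## 4. Gradient flow with two or more parameters

From now on $\mathcal X$ is finite, and we identify abstract hypotheses with their loss vectors. Consider a prior $\pi$ on $[0,1]^{\mathcal X}$ and posteriors $Q_s\ll\pi$, indexed by the multisets $s$ of size $m$. We call them *descending* if
$$Q_s(\mathcal L_s>c)\le\pi(\mathcal L_s>c)\qquad\text{for all }s\text{ and }c. \tag{7}$$
By Chebyshev's association inequality, (7) holds whenever $dQ_s/d\pi$ is a non-increasing function of $\mathcal L_s$. This includes Gibbs posteriors and the prior conditioned on small training error.

**Theorem 4** *Fix $N\ge2$, $m\geq1$, $T>0$ and $\rho_0$, and let $\mathcal X$ be finite. The following are equivalent.*

1. *The posteriors $Q_s$ are descending.*
2. *There is a sequence of models along which the law of $\ell(h_0,\cdot)$ converges weakly to $\pi$ and, for every $s$, the law of $\ell(h_T,\cdot)$ converges weakly to $Q_s$.*
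3. *There is such a sequence along which, for every $s$ and with $b\sim Q_s$,*
$$\Big(\ell(h_T,\cdot),\ \int_0^T\Delta\mathcal L_s(h_t)\,dt,\ \log\frac{\rho_0(h_0)}{\rho_0(h_T)}\Big)\ \Longrightarrow\ \Big(b,\ \log\frac{dQ_s}{d\pi}(b),\ 0\Big).$$

**Proof** Clearly 3 implies 2. Since $\mathcal L_s(h_T)\le\mathcal L_s(h_0)$, and stochastic order passes to weak limits, 2 implies 1. Section 5 shows that 1 implies 3. ∎

A single sequence of models serves all samples, and it does not depend on $\mu$. We derive two consequences, with $N\ge2$, $m$, $T$ and $\rho_0$ fixed. We write $S_p$ for a binomial variable with parameters $(m,p)$.

**Corollary 5** *Let $0\le k\le m$, $p\in(0,1)$ and $\varepsilon>0$. There are a data law and a model such that, with probability at least $1-\varepsilon$,*
$$\mathcal L_s(h_T)\le\frac km+\varepsilon,\qquad|\mathcal L_{\mathcal X}(h_T)-p|\le\varepsilon,\qquad\Big|K_T-\log\frac1{\mathbb P(S_p\le k)}\Big|\le\varepsilon .$$
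*The same holds with the Laplacian integral in place of $K_T$.*

**Proof** We may assume that $p$ is rational. Let $\mu$ be uniform on a large set $\mathcal X$ with $p|\mathcal X|$ an integer. Let $\pi_p$ be uniform on the vectors in $\{0,1\}^{\mathcal X}$ with mean $p$. As $|\mathcal X|\to\infty$, the sample has distinct points with probability tending to one. For such samples, the law of $m\mathcal L_s$ under $\pi_p$ is hypergeometric and tends to that of $S_p$. Apply Theorem 4 with $Q_s=\pi_p(\cdot\mid\mathcal L_s\le k/m)$ for these samples, and $Q_s=\pi_p$ for the others. ∎

Taking $k=0$ and $p=1/2$ gives the memorising flow of the introduction. Since $-\log\mathbb P(S_p\le k)\le m\,\mathrm{kl}(k/m\|p)+\log(m+1)$, the bound (3) is attained up to its logarithmic terms at every pair of errors $k/m<p$. The next result settles those terms too.

**Corollary 6** *Let $\Psi:[0,1]\times(0,1)\to\mathbb R$ be continuous, and convex and non-increasing in its first argument. Fix $\delta\in(0,1)$ and $C\in(0,\infty)$. The inequality*
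$$\Psi(\mathcal L_s(h_T),\mathcal L_{\mathcal X}(h_T))\le K_T+\log\frac C\delta$$
*holds with probability at least $1-\delta$ for all data laws and models if and only if $C\ge\sup_p\xi_p$, where $\xi_p=\mathbb E\,e^{\Psi(S_p/m,\,p)}$.*

**Proof** Among i.i.d. variables in $[0,1]$ with a given mean, Bernoulli variables maximise the expectation of any convex function of the average (Maurer, 2004). Hence $\xi\le\sup_p\xi_p$, and Proposition 1 gives sufficiency.

Conversely, suppose that $C<\xi_p$. By continuity we may take $p$ rational. With $\mu$ and $\pi_p$ as above, define
$$d\tilde Q_s=z_s^{-1}e^{\Psi(\mathcal L_s,\,p)}\,d\pi_p,$$
where $z_s$ normalises. On samples with distinct points, $z_s\to\xi_p$ as $|\mathcal X|\to\infty$. Write $[u]$ for the point mass at $u$. For $\delta<\delta'<\alpha<1$, set
$$\pi=\alpha\pi_p+(1-\alpha)[\mathbf 0],\qquad Q_s=\delta'\tilde Q_s+(1-\delta')[\mathbf 0].$$
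These posteriors are descending, because $\tilde Q_s$ is descending relative to $\pi_p$ and $\delta'<\alpha$. A draw $b\sim Q_s$ is non-zero with probability $\delta'$, and then
$$\Psi(\mathcal L_s(b),\mathcal L_{\mathcal X}(b))-\log\frac{dQ_s}{d\pi}(b)=\log\frac{\alpha z_s}{\delta'}.$$
Take $\alpha$ close to $1$, $\delta'$ close to $\delta$, and then $\mathcal X$ large. The left-hand side exceeds $\log(C/\delta)$ with probability greater than $\delta$. This is an open condition, so by Theorem 4 and the portmanteau theorem it also has probability greater than $\delta$ for some model. ∎

For $\Psi=m\,\mathrm{kl}_+$, the supremum is approached as $p\to1$ and equals
$$\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}.$$
For $m\ge8$ this lies in $[\sqrt m,2\sqrt m]$ (Maurer, 2004). Thus no more than $\log2$ can be subtracted from the right-hand side of (3).

## 5. Building the flow

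We tile the plane with small copies of one circuit. Almost all of its area consists of *cells*, each carrying one hypothesis, which the flow crosses at constant speed in time $T$. Mass leaving a cell is carried quickly to later cells, and spread evenly over them, in proportions that depend on $s$. The main difficulty is to fit the routes of all samples into one planar landscape, although each route must descend its own empirical loss.

### 5.1. Reduction to a finite class

Weak convergence is metrisable, so we may replace $(\pi,Q)$ by approximations for which the limiting laws in Theorem 4 converge.

Draw $k$ vectors independently from $\pi$. Let $\hat\pi$ be uniform on this list, keeping repetitions as separate entries, and let $\hat Q_s$ have weights proportional to $dQ_s/d\pi$. Almost surely, as $k\to\infty$, the relevant laws converge and (7) holds up to a uniform error $o(1)$. This follows from the law of large numbers and the weighted Glivenko–Cantelli theorem.

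For small $\alpha>0$, append the vectors $\mathbf 0$ and $\mathbf 1$ to the list, and use
$$(1-2\alpha)\hat\pi+\alpha[\mathbf 0]+\alpha[\mathbf 1],\qquad(1-2\alpha)\hat Q_s+2\alpha[\mathbf 0].$$
For large $k$, (7) now holds with slack $\alpha/2$ for all $c\in[0,1)$, and trivially for other $c$. It therefore survives rounding the weights to rationals. It also survives replacing each vector $a$ by $\alpha+(1-2\alpha)a$.

We may thus assume that the hypotheses form a finite list $A$ in $(0,1)^{\mathcal X}$, with
$$\pi(a)=p_a/D,\qquad Q_s(a)=q_{s,a}/D,$$
for integers $D$, $p_a\ge1$ and $q_{s,a}\ge0$.

### 5.2. Steering by the sample

A field that depends linearly on the empirical measure can produce an arbitrary dependence on $s$.

**Lemma 7** *Let $J$ be a bounded open interval and $I\subset J$ a compact interval. For each $s$, let $f_s$ be an increasing diffeomorphism of $J$ with compact support in the interior of $I$. There is a smooth, compactly supported $v:(0,1)\times J\to\mathbb R^{\mathcal X}$ such that, for every $s$, the time-one map of*
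$$\frac{d\eta}{d\tau}=\mathcal L_s(v(\tau,\eta))$$
*agrees with $f_s$ on $I$.*

**Proof** A single compactly supported diffeomorphism is the time-one map of a field that does not depend on $x$: interpolate linearly between it and the identity.

Let $\vartheta:\mathcal X\to\mathbb R$ take values proportional to distinct powers of $m+1$. The codes $\vartheta_s=\mathcal L_s(\vartheta)$ are then distinct, and we can make them as small as we wish. We perform five operations in succession.

1. Compress $I$ onto an interval $I'$ at the centre of $J$, so short that the translates $I'+\vartheta_s$ are disjoint.
2. Translate by $\vartheta_s$, using the field $\vartheta$ multiplied by cut-off functions.
3. Apply one diffeomorphism that acts on each $I'+\vartheta_s$ as the conjugate of $f_s$ by the first two operations.
4. Translate by $-\vartheta_s$.
5. Undo the compression.

Operations 1, 3 and 5 do not depend on the sample. The composition equals $f_s$ on $I$. ∎

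A *gate* consists of finitely many open intervals, called *windows*, with disjoint closures in $(0,1)$. Each window carries a *label* in $[0,1]^{\mathcal X}$ and a family $(f_s)$ as in Lemma 7.

### 5.3. Scheduling the mass

Fix $n\ge5$ and put $\kappa=1/n$. List the elements of $A$ in $n$ consecutive rounds, as $a_1,\dots,a_{n|A|}$. Cell $j$ will carry $a_j$.

For each sample $s$ separately, we maintain a list of *parcels*. Each parcel has a *level*, and the list is sorted by level from bottom to top. It starts empty. At cell $j$, with $c=\mathcal L_s(a_j)$, we do the following.

- Except in the first round, the cell *absorbs* the lowest $q_{s,a_j}$ parcels among those of level at least $c$.
- It then *emits* $p_{a_j}$ parcels of level $c$. These are inserted directly below all remaining parcels of level at least $c$.

**Lemma 8** *The parcels to be absorbed are always available.*

**Proof** In each round after the first, $D$ parcels are requested. By (7), the $i$-th highest requested level is at most the $i$-th highest level emitted in a round. So there is a feasible reference policy, which serves each round with the parcels of the previous one.

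Let $\nu(t)$ and $\nu'(t)$ count the waiting parcels of level at least $t$, under our policy and under the reference. We show by induction that $\nu\ge\nu'$. Emissions preserve this inequality.

Suppose that the reference serves one request at level $c$ with a parcel of level $c'\ge c$. Then $\nu(c)\ge\nu'(c)\ge1$, so our policy finds a parcel. Let its level be $c''$, the least available level that is at least $c$. The inequality could only be broken for $c'<t\le c''$. For such $t$, before the removals,
$$\nu(t)=\nu(c)\ge\nu'(c)\ge\nu'(t)+1,$$
so it still holds afterwards. ∎

We discard the $D$ parcels that are never absorbed. Each remaining parcel $P$ has a sample, a level $c(P)$, an emitting cell, and a later absorbing cell.

### 5.4. Routing all samples together

For $a\in(0,1)^{\mathcal X}$, define a path from $\mathbf 0$ through $a$ to $\mathbf 1$ by
$$\gamma_a(y)=\begin{cases}(1+y)a,&-1\le y\le0,\\ a+y(\mathbf 1-a),&0\le y\le1.\end{cases}$$
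All its coordinates increase strictly. Hence, for *every* sample, $y\mapsto\mathcal L_s(\gamma_a(y))$ is an increasing bijection onto $[0,1]$.

The *height* of a parcel $P$ of sample $s$, relative to $a$, is the solution $y(P,a)$ of $\mathcal L_s(\gamma_a(y))=c(P)$. It is negative exactly when $c(P)<\mathcal L_s(a)$. Parcels of different samples with equal height can share a label, and this is what allows their routes to cross. When sorting by height, we break ties first by a fixed order of the samples, and then by list order.

A *placement* assigns a non-degenerate closed interval in $(0,1)$ to each parcel under consideration. Intervals of different samples may overlap. For each $k\ge1$, fix disjoint closed intervals $I_{k,1}<\dots<I_{k,k}$ in $(\kappa,1-\kappa)$, each of length $(1-3\kappa)/k$. At cell $j$ we prescribe the following positions.

- The $i$-th parcel emitted for a sample leaves on $I_{p_{a_j},i}$.
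- The $i$-th parcel absorbed for sample $s$ arrives on $I_{q_{s,a_j},i}$.
- A parcel that passes the cell has a private interval, its *lane*. The lane lies in $(0,\kappa/2)$ if $y(P,a_j)<0$, and in $(1-\kappa/2,1)$ otherwise. Lanes are disjoint and sorted by height.

The band $[\kappa,1-\kappa]$ has label $a_j$, and the lane of $P$ has label $c(P)\mathbf 1$.

**Lemma 9** *A finite sequence of gates takes the placement leaving cell $j$ to the placement entering cell $j+1$, with two properties. In each gate, each parcel lies in a window and is mapped affinely by the diffeomorphism of its sample $s$. The values of $\mathcal L_s$ on the successive labels that it meets, including those in the two cells, are non-increasing.*

**Proof** Consider all parcels in transit between the two cells. For $\theta\in[0,1]$, set
$$a(\theta)=(1-\theta)a_j+\theta a_{j+1},\qquad y_P(\theta)=y(P,a(\theta)).$$
For $\theta\in[1,2]$, set $a(\theta)=a_{j+1}$. On this second interval, let $y_P(\theta)=(2-\theta)y_P(1)$ if cell $j+1$ absorbs $P$, and $y_P(\theta)=y_P(1)$ otherwise. Put
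$$u_P(\theta)=\gamma_{a(\theta)}(y_P(\theta)).$$

For a parcel of sample $s$, the function $\mathcal L_s(u_P(\theta))$ is non-increasing. It starts at $c(P)$, and ends at $\mathcal L_s(a_{j+1})$ if $P$ is absorbed and at $c(P)$ otherwise. Within one sample, the heights always respect the list order weakly. On $[1,2]$ this holds because the absorbed parcels are the lowest ones of non-negative height.

The functions $y_P$ are continuous and piecewise rational. So there are $0=\theta_0<\dots<\theta_r=2$ such that every difference $y_P-y_{P'}$ has constant sign, possibly zero, on each $(\theta_{i-1},\theta_i)$. Call a placement *$i$-admissible* if:

- parcels of the same sample have disjoint intervals, in list order;
- whenever $y_P(\theta_i)<y_{P'}(\theta_i)$, the interval of $P$ lies strictly below that of $P'$.

The initial placement is $0$-admissible and the final one is $r$-admissible. A placement with disjoint intervals, sorted by height on $(\theta_{i-1},\theta_i)$, is both $(i-1)$-admissible and $i$-admissible, by continuity. It thus suffices to join any two $i$-admissible placements by gates in which each $P$ meets only the label $u_P(\theta_i)$.

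Group the parcels by their height at $\theta_i$. All members of a group share the label $u_P(\theta_i)$. In both placements, the convex hulls of the groups are disjoint and appear in the same order. Starting from the lowest, compress the groups one at a time into ordered disjoint intervals near $0$, below both placements. Then, starting from the highest, move them one at a time to their final positions.

Each move takes place in a window that meets no other group. For each sample it is an order-preserving map, affine on finitely many disjoint closed intervals. It therefore extends to a compactly supported diffeomorphism of the window. The groups at rest receive their own windows, with the identity map. ∎

### 5.5. The loss function

We use coordinates $(\tau,\eta)$ on the unit square. Assign disjoint closed intervals of $\tau\in(0,1)$, called *slabs*, to the cells and the gates, in their order. The slab of cell $j$ has a *core* $[\tau_j,\tau_j+w_j]$, where
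$$w_j=(1-3\kappa)\pi(a_j)/n,$$
and a margin of length $\kappa w_j$ on each side. Since $(1+2\kappa)(1-3\kappa)<1$, there is room for the gates.

We define three smooth functions, compactly supported in the open square, and extend them periodically.

**Labels.** The function $U$ takes values in $[0,1]^{\mathcal X}$. On each slab it depends only on $\eta$, and equals the prescribed label on a neighbourhood of each window, lane and band. Between consecutive slabs it is a convex combination of the two profiles, with a smooth monotone weight depending only on $\tau$.

**Steering.** The function $G$ takes values in $\mathbb R^{\mathcal X}$ and vanishes outside the gate slabs. On each window, $\partial_\eta G$ is the field of Lemma 7, with time rescaled to the slab and with $I$ containing all the parcels of that window. We obtain $G$ by integrating in $\eta$ and cutting off away from the windows.

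**Speed.** The scalar function $B$ vanishes outside the cell slabs, and equals $\beta_j(\tau)\chi(\eta)$ on that of cell $j$. Here $\chi=1$ on the band and has support in $(\kappa/2,1-\kappa/2)$. The function $\beta_j$ is supported in the slab and satisfies $1+\beta_j'\ge\kappa w_j$, with equality on the core. This is possible because $\beta_j'$ may be large on the margins.

For small $\epsilon>0$, put $\tau=h^1/\epsilon$ and $\eta=h^2/\epsilon^2$, where $h^1,h^2$ are the first two coordinates of $h$. Define
$$\ell(h,\cdot)=\sqrt\epsilon+(1-2\sqrt\epsilon)\,U-\frac{n\epsilon^2}T\,\zeta(\epsilon^{1/4}h^1)\,\big(\tau+B+\epsilon^2G\big), \tag{8}$$
where $\zeta$ is smooth, compactly supported, and equal to $1$ on $[-1,1]$. For fixed $n$, the last term is uniformly $O(\epsilon^{3/4})$. So (8) is a model for small $\epsilon$, and $\ell=U+O(\sqrt\epsilon)$. The other $N-2$ coordinates do not move.

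### 5.6. The trajectories

Fix $s$, and write $U_s=\mathcal L_s(U)$ and $G_s=\mathcal L_s(G)$. On a neighbourhood of the route of each parcel of $s$, we have $\partial_\eta U_s=\partial_\eta B=0$. By Lemma 9, we also have $\partial_\tau U_s\le0$ there. Where $\zeta=1$, the gradient flow near the route is therefore
$$\partial_t\tau=\frac nT\big(1+\partial_\tau B+\epsilon^2\partial_\tau G_s\big)-\frac{1-2\sqrt\epsilon}{\epsilon^2}\,\partial_\tau U_s,\qquad\partial_t\eta=\frac nT\,\partial_\eta G_s .$$

Outside the gates, $\eta$ is constant. Inside them, $\partial_\tau U_s=\partial_\tau B=0$, and
$$\frac{d\eta}{d\tau}=\frac{\partial_\eta G_s}{1+\epsilon^2\partial_\tau G_s}.$$
By smooth dependence on parameters, the map across each gate converges in $C^1$, on the parcels, to the prescribed one as $\epsilon\to0$. There are finitely many gates and parcels, so for small $\epsilon$ the true trajectories stay in these neighbourhoods.

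Consider a parcel emitted by cell $j$, carrying $a$, and absorbed by cell $j'$, carrying $b$. Its overall transversal map $f$ converges in $C^1$ to the increasing affine map between its starting and arrival intervals. Hence $f'\to p_a/q_{s,b}$ uniformly.

In the band, the speed is exactly $w_j/T$ on the core of cell $j$, and at least this on its margins. The same holds for cell $j'$. On the rest of the route, the speed $\partial_t\tau$ is at least $n/(2T)$. The travel time $t_*(\eta_0)$ between the two cores thus satisfies
$$t_*(\eta_0)\le2\kappa T+2T/n=4\kappa T.$$

Call a starting point $(\tau_0,\eta_0)$ *good* for this parcel if $\eta_0$ lies in its starting interval and $4\kappa<(\tau_0-\tau_j)/w_j<1$. At time $T$, such a point is in the core of cell $j'$, at
$$\tau_T=\tau_{j'}+w_{j'}\Big(\frac{\tau_0-\tau_j}{w_j}-\frac{t_*(\eta_0)}T\Big),\qquad\eta_T=f(\eta_0).$$
This map is triangular, with Jacobian determinant
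$$\frac{w_{j'}}{w_j}f'(\eta_0)\ \longrightarrow\ \frac{p_b}{p_a}\cdot\frac{p_a}{q_{s,b}}=\frac{\pi(b)}{Q_s(b)}.$$
The linear change of coordinates does not affect the determinant. So, uniformly over good points,
$$\ell(h_T,\cdot)\to b,\qquad\int_0^T\Delta\mathcal L_s(h_t)\,dt\to\log\frac{Q_s(b)}{\pi(b)},\qquad\|h_T-h_0\|\le2\epsilon. \tag{9}$$

It remains to compute probabilities. The good rectangles of the parcels of $s$ are disjoint, and each has area $(1-4\kappa)(1-3\kappa)^2/(nD)$. The cells carrying $b$ absorb $(n-1)q_{s,b}$ parcels. The good points leading to $b$ thus have total area
$$(1-\kappa)(1-4\kappa)(1-3\kappa)^2\,Q_s(b).$$
Likewise, the bands in the cores carrying $a$ have total area $(1-2\kappa)(1-3\kappa)\pi(a)$.

By the Riemann–Lebesgue lemma, $(h_0^1/\epsilon,h_0^2/\epsilon^2)$ modulo $1$ converges in law to the uniform distribution on the square. These areas are therefore the limiting probabilities. The cut-off $\zeta$ affects only an event of vanishing probability. On good points, the log ratio of initial densities tends to zero in probability, by (9) and because $\rho_0$ is continuous and positive. Letting $\epsilon\to0$ and then $n\to\infty$ completes the proof of Theorem 4. ∎

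## 6. Analysis and discussion

### 6.1. Scope of the examples

The models of Section 5 are designed for the purpose, and their scores may depend on $f^*$. Their derivatives are very large. Some such feature is unavoidable in fixed dimension, where moderate Lipschitz constants on a bounded region already imply uniform convergence. Our results do not exclude better bounds for convex losses, or for losses with prescribed smoothness constants.

The examples can be given a standard form. For a fixed model, $h_T$ and $K_T$ depend continuously on the loss in the topology of $C^2$ convergence on compact sets. Networks with one hidden tanh layer are dense in this topology (Hornik, 1991). So, for $\mathcal X\subset\mathbb R^d$, the score in Theorem 4 can be taken to be $F_h(x)=\tanh g(h,x)$, where $g$ is a frozen network and only the inputs $h$ are trained.

### 6.2. Role of the objective

Proposition 2 needs the flow to descend the loss being certified. With the code $\vartheta$ of Lemma 7, the surrogate objective $\frac1m\sum_{x\in s}(h-\vartheta(x))^2$ drives a single parameter to $\vartheta_s$, from which an unrelated loss can read the whole sample. For the lower bounds, requiring the two losses to agree only makes the statements stronger.

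### 6.3. Discretised dynamics

Both sides of the dichotomy persist for gradient descent with small steps. If $N=1$, $\mathcal L_s'$ is $M$-Lipschitz, and the step sizes are at most $1/M$, then no step passes a critical point. All iterates are reachable, and Proposition 2 applies.

For each fixed model in Theorem 4, the Euler scheme and its Jacobian converge to those of the flow as the step size vanishes. Hence the theorem also holds for gradient descent, with step sizes chosen small enough along the sequence. The Laplacian integral is then replaced by the log-determinant term of Clerico et al. (2025).

## 7. Conclusion

For gradient flow on a smooth bounded empirical loss, the room for improving the deterministic PAC-Bayesian bound changes abruptly with the dimension. With one parameter, the complexity term can be removed. With two, the flow can approximate every descending posterior on a finite input space at exactly its PAC-Bayesian price, and the one-sided bounds with their binomial constant are optimal. We have not quantified how the derivatives needed for Theorem 4 decrease as the number of parameters grows. Nor have we described which families of posteriors a single flow can produce at several horizons.

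## Appendix A. The fast rate with one parameter

We prove (5), keeping $I$, $E$, $M$ and $\delta'$ from the proof of Proposition 2. Put $t=\sqrt{\log(2m/\delta)/m}$. The letter $C$ denotes universal constants. For $u,v\ge0$, the inequalities $|u-v|\le C(t\sqrt v+t^2)$ and $|\sqrt u-\sqrt v|\le Ct$ are equivalent, up to the value of $C$.

The variance of $\ell(h,\cdot)$ is at most $\mathcal L_{\mathcal X}(h)$. Integrating Bernstein's tail bound and using $\mathbb P(E)\ge\delta'$ gives $|\sqrt M-\sqrt{\mathcal L_{\mathcal X}}|\le Ct$.

Fix a compact interval $[0,r]\subset I$, and take the grid with $n=m$. Then $\sqrt M$ varies by at most $m^{-1/2}$ between consecutive grid points. By Bernstein's inequality and a union bound, there is an event $E'\subset E$, of probability at least $\delta'/2$, on which $|\sqrt{\mathcal L_s}-\sqrt{\mathcal L_{\mathcal X}}|\le Ct$ at all grid points. By monotonicity of $\mathcal L_s$ and $M$, the same holds on $E'$ throughout $[0,r]$, with a larger constant. Therefore, for each $v>0$,
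$$Z_v:=\sup\{|\mathcal L_s(h)-\mathcal L_{\mathcal X}(h)|:h\in[0,r],\ \mathcal L_{\mathcal X}(h)\le v\}\le C(t\sqrt v+t^2)\quad\text{on }E',$$
where an empty supremum is zero.

We use the two-sided form of Talagrand's inequality (Massart, 2000). For a separable class of $[0,1]$-valued functions with variances at most $v$, and for $z>0$, each of
$$\mathbb EZ_v\le2Z_v+C\Big(\sqrt{\frac{vz}m}+\frac zm\Big),\qquad Z_v\le2\,\mathbb EZ_v+C\Big(\sqrt{\frac{vz}m}+\frac zm\Big)$$
holds with probability at least $1-e^{-z}$.

With $z=\log(4/\delta')$, the first event intersects $E'$, so $\mathbb EZ_v\le C(t\sqrt v+t^2)$. By monotone convergence, this remains true with $I$ in place of $[0,r]$. Apply the second inequality to the suprema over $I$, with a union bound over $v=2^{-k}$ for $0\le k\le\lceil\log_2m\rceil$. With probability at least $1-\delta'$,
$$|\mathcal L_s-\mathcal L_{\mathcal X}|\le C\big(t\sqrt{\mathcal L_{\mathcal X}}+t^2\big)\quad\text{throughout }I.$$
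We conclude as for (4). ∎

## Appendix B. Sharpness with one parameter

We prove Proposition 3. Choose a rational $\alpha\in(0,1)$ and $r\in(0,1/4)$ with $(1-2r)\alpha^2/2>c$. Put
$$\beta=\sqrt{\log m/m},\qquad n=\lfloor\sqrt m/\log m\rfloor,$$
and let $\mu$ be uniform on $\{-1,1\}^n$. Define a continuous piecewise linear loss by $\ell(0,x)=1/2$ and the slopes
$$-\frac\beta m\ \text{ on }[-m,0],\qquad-\beta-\frac\alpha2x^j\ \text{ on }[2j-2,2j-1],\qquad\frac\alpha2(x^j-\alpha\beta)\ \text{ on }[2j-1,2j],$$
for $1\le j\le n$. Since $n\beta\to0$, its values lie in $(0,1)$ for large $m$. Return linearly to the value $\ell(-m,x)$ on $[2n,2n+1]$, extend periodically, and convolve with a smooth probability density supported in $[-r,r]$.

Let $Y_j$ be the sample mean of the coordinate $x^j$. These variables are independent. Hoeffding's inequality gives $\mathbb P(Y_j\le-2\beta)\le m^{-2}$, and Stirling's formula gives $\mathbb P(Y_j>\alpha\beta)=m^{-\alpha^2/2+o(1)}$. So, with probability tending to one, all $Y_j$ exceed $-2\beta$ and some $Y_j$ exceeds $\alpha\beta$. None equals $\alpha\beta$, which is irrational.

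On this event, let $j$ be the first index with $Y_j>\alpha\beta$. Then $\mathcal L_s'<0$ on $[-m+r,\,2j-1-r]$, and $\mathcal L_s'(2j-1+r)>0$. A flow started in $[-m+r,0]$ therefore enters $[2j-1-r,\,2j-1+r]$ and stays there. The entrance time is bounded uniformly, as there are finitely many samples. On that interval,
$$\mathcal L_{\mathcal X}-\mathcal L_s\ge(1-2r)\frac\alpha2Y_j>c\beta .$$

Finally, replace $\ell(h,x)$ by $\ell(h/\epsilon,x)$. This speeds up the dynamics by $\epsilon^{-2}$, so the entrance occurs before $T$ when $\epsilon$ is small. As $\epsilon\to0$, the variable $h_0/\epsilon$ becomes uniform modulo the period $m+2n+1$. It lies in $[-m+r,0]$, modulo the period, with limiting probability $(m-r)/(m+2n+1)$, which tends to one with $m$. ∎
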